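\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\stmt}[2]{\medskip\noindent{\bf #1.} {\it #2}\medskip}

\begin{document}

\title{Broken symmetry between the players in high-payoff Nash equilibria of random two-player games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the Nash equilibria of large total payoff in $N\times N$ Gaussian bimatrix games and prove that the symmetry between the players can break spontaneously. For independent payoff matrices, almost all of the exponentially many equilibria above a sufficiently high fixed total payoff give nearly the whole of it to one player. For payoff correlation $0<\kappa<1$ we consider equilibria that use at most a fraction $p$ of the strategies. We determine their quenched entropy as a function of both payoffs, to leading order as $p\to0$ after $N\to\infty$. In this class and this limit, typical equilibria of high total payoff treat the players equally for $\kappa\ge1/3$ and unequally for $\kappa<1/3$.
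\end{abstract}

A game with many Nash equilibria \cite{Nash} makes no definite prediction until some of them are singled out. One may ask what most equilibria look like, or one may keep only those that are good for the players taken together. Combining the two ideas leads to a question about distribution. If the players are statistically identical, does a typical equilibrium of high total payoff divide that payoff evenly?

We study this question for two players $X$ and $Y$ with $N$ strategies each and payoff matrices $A$ and $B$. A pair of probability vectors $(x,y)$ is a Nash equilibrium (NE) if $x$ is supported on the largest coordinates of $Ay$ and $y$ on the largest coordinates of $B^Tx$. For matrix entries of variance one, the natural units of payoff are
\begin{equation}
\nu_x=\sqrt N\,x^TAy,\qquad \nu_y=\sqrt N\,x^TBy .
\end{equation}

Berg and Weigt \cite{BW} calculated, in these units, the annealed entropy of NE for Gaussian payoffs with correlation $\kappa$. They concluded that a typical NE pays both players equally. Appealing to the symmetry between the players, they restricted the spectrum of payoffs to the diagonal $\nu_x=\nu_y$ and followed it to arbitrarily high values. Berg's replica calculation of the quenched entropy \cite{Berg} makes the same restriction, and also uses the diagonal to locate the largest sum of payoffs. Rigorous results include the expected number of NE for independent payoffs \cite{MB}, the number of pure NE for correlated payoffs \cite{RS}, the existence of NE with very small support \cite{BVV}, and the efficiency of pure NE in games of many players \cite{QS}. None of these determines how the exponentially many NE of high total payoff divide it.

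This Letter shows that equality of payoffs does not extend to the high end of the spectrum. We construct families of unequal equilibria that are exponentially larger than the set of all nearly equal ones above the same total payoff. For $\kappa=0$ this holds among all equilibria. For $0<\kappa<1$, among equilibria with a small support fraction, we obtain matching bounds on the entropy and find a continuous transition at $\kappa=1/3$. The results concern the number of NE in a typical game, not its average over games. They do not contradict the prediction of \cite{BW} for a NE drawn with no condition on its payoffs.

We use the ensemble of \cite{BW}. The pairs $(A_{ij},B_{ij})$ are independent centred Gaussian vectors with covariance $\Sigma=\left(\begin{smallmatrix}1&\kappa\\ \kappa&1\end{smallmatrix}\right)$. Almost surely the game is nondegenerate, so the two supports of a NE have equal size and determine the NE. We write ``whp'' for ``with probability tending to one as $N\to\infty$, all other parameters being fixed''.

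\stmt{Theorem 1}{Let $\kappa=0$ and $\varepsilon>0$. For every sufficiently large $W$, whp there are exponentially many NE with $\nu_x+\nu_y\ge W$, and all but an exponentially small fraction of them satisfy $\min(\nu_x,\nu_y)<\varepsilon W$.}

For the second result, call a NE \emph{$p$-sparse} if its supports have size at most $pN$. Put
\begin{equation}
L=\ln(1/p),\qquad \nu_p=\sqrt{2L/p},\qquad \xi=\nu_x/\nu_p,\qquad \zeta=\nu_y/\nu_p ,
\end{equation}
and define
\begin{equation}\label{s}
s_\kappa(\xi,\zeta)=\frac{\kappa}{1-\kappa^2}\left(\frac2{\xi\zeta}-\frac\kappa{\xi^2}-\frac\kappa{\zeta^2}\right).
\end{equation}

\stmt{Theorem 2}{Fix $0<\kappa<1$ and $\varepsilon>0$.

(a) Fix $\sigma\ge0$. For every sufficiently small $p$, whp all $p$-sparse NE have $\xi,\zeta\ge1-\varepsilon$, and at most $\exp\{NpL(\sigma+\varepsilon)\}$ of them have $s_\kappa(\xi,\zeta)\le\sigma$.

(b) Fix $\xi_0,\zeta_0\ge1$ with $s_0=s_\kappa(\xi_0,\zeta_0)>0$. For every sufficiently small $p$, whp at least $\exp\{NpL(s_0-\varepsilon)\}$ NE have support size $\lfloor pN\rfloor$ and $|\xi-\xi_0|,|\zeta-\zeta_0|\le\varepsilon$.}

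Thus $pL\,s_\kappa$ is the quenched entropy to leading order, wherever $\xi,\zeta\ge1$ and $s_\kappa>0$.

\stmt{Corollary}{Fix $0<\kappa<1$, $w>1$ and $\varepsilon>0$. For every sufficiently small $p$, whp there are exponentially many $p$-sparse NE with $\nu_x+\nu_y\ge2w\nu_p$. For all but an exponentially small fraction of them, the imbalance $\Delta=|\nu_x-\nu_y|/(\nu_x+\nu_y)$ is within $\varepsilon$ of
\begin{equation}\label{order}
\Delta_*=\begin{cases}\min\left\{\sqrt{\dfrac{1-3\kappa}{1+\kappa}},\ 1-\dfrac1w\right\},&\kappa<1/3,\\[2mm] 0,&\kappa\ge1/3 .\end{cases}
\end{equation}}

We begin the proofs with notation. Let $H$ be the upper tail of the standard Gaussian, let $k=\lfloor pN\rfloor$, and define $t$ by $H(t)=p$. The symbol $o(1)$ refers to the limit $N\to\infty$ followed by $p\to0$. Constants $C,c>0$, and those implied by $O(\cdot)$, never depend on $N$ or $p$. We have $t^2\le2L$, $t^2=(2-o(1))L$, and $\E(g-t)_+^2\le2p/t^2$ for a standard Gaussian $g$. The Euclidean, $\ell^1$ and operator norms are $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|$.

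We use Gaussian concentration, Gaussian isoperimetry and Slepian's inequality \cite{LT}. We also use the following case of Gordon's min-max theorem and its convex converse \cite{Gordon,TOH}. Let $G,g,h$ be a standard Gaussian matrix and two independent standard Gaussian vectors. Let $\mathcal U$ be compact, let $y$ range over probability vectors, and put
\[
\Phi=\min_{u\in\mathcal U}\max_i(Gu)_i,\qquad \Phi'=\min_{u\in\mathcal U}\max_y\,\bigl(|u|\,g\cdot y+|y|\,h\cdot u\bigr).
\]
Then for every real $\tau$,
\begin{equation}\label{gordon}
\Prob(\Phi<\tau)\le2\Prob(\Phi'\le\tau),\qquad\text{and for convex $\mathcal U$,}\quad \Prob(\Phi>\tau)\le2\Prob(\Phi'\ge\tau).
\end{equation}

\stmt{Lemma 1}{For small $p$ there is $t_-=(1-o(1))t\le t$ such that whp $\max_i(Av)_i\ge t_-|v|$ for every $v$ with at most $k$ nonzero entries. The same holds for $B^T$.}

\noindent{\it Proof.} Fix the support and let $\mathcal U$ be its unit sphere. Put $n=\lceil kL^2\rceil$ and define $t'$ by $H(t')=2n/N$. Except with probability $2e^{-cn}$, at least $n$ coordinates of $g$ exceed $t'$ and $|h|\le\sqrt n$. Taking $y$ uniform on $n$ such coordinates gives $\Phi'>t'-1=:t_-$. Now apply (\ref{gordon}) and sum over the $e^{O(kL)}$ supports. $\square$

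\medskip
Both lower bounds first produce many approximate equilibria and then use independent Gaussian noise to make some of them exact. The next lemma performs the second step. In it $k$ is any integer with $N/k$ bounded, and $R\ge1$ is fixed. The rows are divided into $k$ groups of at most $2N/k$ rows. We are given $r(v)=c_0\one-G_0v$, where $c_0\ge1$ and $G_0$ is a deterministic $N\times N$ matrix with $\|G_0\|\le N^2$.

A \emph{candidate} $\alpha$ consists of a set $S_\alpha$ containing one row of each group, a set $T_\alpha$ of $k$ columns, and a Borel set $K_\alpha\subset\{v\in\mathbb R^{T_\alpha}:1/2\le|v|\le1\}$ of volume at least $e^{-Rk}k^{-k/2}$. Let $G$ be a standard Gaussian $N\times N$ matrix. The candidate \emph{succeeds} if some $v^*\in\mathbb R^{T_\alpha}$ within distance $e^{-k}$ of $K_\alpha$ satisfies
\[
(Gv^*)_i=r_i(v^*)\quad(i\in S_\alpha),\qquad (Gv^*)_i<r_i(v^*)\quad(i\notin S_\alpha).
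\]

\stmt{Lemma 2}{There are absolute constants $0<\rho<1/100$ and $C_*$ with the following property. Suppose that a finite nonempty family of candidates satisfies two conditions.

(A1) For all but a fraction $e^{-C_*Rk}$ of the ordered pairs $(\alpha,\alpha')$, equal pairs included, $|v\cdot v'|\le\rho$ on $K_\alpha\times K_{\alpha'}$.

(A2) There are a set $\mathcal C$ of at most $Rk$ rows, disjoint from every $S_\alpha$, and numbers $\theta_i\ge0$ with $\sum_ie^{-\theta_i^2/4}\le Rk$, such that for all $\alpha$ and $v\in K_\alpha$,
\[
\sum_{i\in S_\alpha\cup\mathcal C}r_i(v)^2\le Rk,\qquad r_i(v)\ge\theta_i+1\quad(i\notin S_\alpha\cup\mathcal C).
\]
Then whp, uniformly in these data, at least a fraction $e^{-C_*Rk}$ of the candidates succeed.}

We prove Lemma 2 after its applications.

\medskip\noindent{\it Proof of Theorem 1.}
We first bound the number of NE that pay both players well, by a first-moment calculation of the kind used in \cite{MB}. Fix supports $S,T$ of size $j$ and write $A_{S,T}^{-1}\one=v/\tau$ with $|v|=1$ and $\tau>0$. By rotational invariance, $v$ is uniform on the sphere and independent of $\tau$. Moreover $\sqrt j\,\tau$ has the law of the distance from one row of $A_{S,T}$ to the span of the others, which is the absolute value of a standard Gaussian.

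A NE on these supports with $\nu_x\ge V>0$ requires $v\ge0$, $|v|_1\le\sqrt N\tau/V$, and $(Av)_i\le\tau$ for $i\notin S$. Comparing the volumes of a simplex and the unit ball gives $\Prob(v\ge0,|v|_1\le b)\le(Cb/\sqrt j)^j$. So the probability $P_j$ of the three requirements obeys
\begin{equation}\label{Pj}
\binom NjP_j\le\left(\frac{C\sqrt N}{V\sqrt j}\right)^{j}\int_0^\infty\binom Nj\tau^je^{-j\tau^2/2}(1-H(\tau))^{N-j}\,d\tau .
\end{equation}
Put $\ell=\ln(eN/j)$. For $\tau^2\le8\ell$ the integrand is at most $(C\ell)^j$, because $e^{-\tau^2/2}\le C(1+\tau)H(\tau)$ and $\binom NjH^j(1-H)^{N-j}\le1$. For $\tau^2>8\ell$ it is at most $e^{-j\tau^2/8}$. Since $A$ and $B$ are independent, for large $V$ we get
\begin{equation}\label{fair}
\E\,\#\{\text{NE}:\nu_x,\nu_y\ge V\}\le N\sum_{j=1}^N\left(\frac{CN\ln^2(eN/j)}{V^2j}\right)^j\le N^2\exp\left\{\frac{CN\ln^2V}{V^2}\right\}.
\end{equation}
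For the last step, when $j\ge N/V^4$ use $\ell\le C\ln V$ and $(z/j)^j\le e^z$. When $j<N/V^4$, the logarithm of the summand is at most $C\sqrt{jN}\le CN/V^2$.

Against this we prove the following lower bound. For every $\sigma>0$ and all sufficiently small $p$, whp
\begin{equation}\label{onesided}
\#\{\text{NE}:\nu_x\ge t^2/(2\sqrt p),\ \nu_y>0\}\ge e^{(\sigma-C)k},
\end{equation}
where $C$ is absolute. This implies the theorem. Indeed, choose $p$ so that $W=t^2/(2\sqrt p)$. Then $p\sim4\ln^2W/W^2$ as $W\to\infty$. Take $\sigma$ large in terms of $\varepsilon$, and apply Markov's inequality to (\ref{fair}) with $V=\varepsilon W$.

To prove (\ref{onesided}), put $\delta=1/(2t\sqrt k)$ and write the first column of $A$ as $\sqrt{1-\delta^2}\,a+\delta G_{\cdot1}$, where $a$ and $G_{\cdot1}$ are independent standard Gaussian vectors. Let the other columns of $G$ be those of $A$. Let $S$ consist of the $k$ rows with the largest $a_i$, and let $b_j\in\mathbb R^S$ be column $j$ of $B$ restricted to $S$. Fix a small $\eta>0$, put $\tau=(1+\eta)t$, and consider
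\[
\mathcal Q=\{u\in\mathbb R^S:\ u\ge0,\ \ b_j\cdot u\le\tau\text{ for all }j,\ \ b_1\cdot u=\tau\}.
\]
For small $p$, Lemma 1 gives whp $|u|\le1+3\eta$ throughout $\mathcal Q$.

Fix a unit vector $z$ with all $z_i\ge1/(2\sqrt k)$. We claim that whp $\mathcal Q$ has a point within distance $\eta$ of $z$. Condition on $b_1$ and apply (\ref{gordon}) to the other columns, with $\mathcal U=\{u:\|u-z\|_\infty\le\eta/\sqrt k,\ b_1\cdot u=\tau\}$. In $\Phi'$ take
\[
u=z-\frac{\eta}{2\sqrt k}\,{\rm sign}(h)+\frac{\vartheta}{\sqrt k}\,{\rm sign}(b_1),
\]
with $\vartheta$ determined by $b_1\cdot u=\tau$. As $N\to\infty$, $\vartheta\to0$ in probability. Hence whp $u\in\mathcal U$ and $h\cdot u\le-\eta\sqrt k/4$. Also whp $|(|u|g-\tau\one)_+|\le2|(g-t\one)_+|\le4\sqrt k/t$. For every probability vector $y$ it follows that
\[
|u|\,g\cdot y+|y|\,h\cdot u-\tau\le|y|\sqrt k\,(4/t-\eta/4)<0
\]
when $p$ is small. This proves the claim.

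When such a point exists, let $u(z)$ be a vertex of $\mathcal Q$ maximizing $z\cdot u$. Then $z\cdot u(z)\ge1-\eta$, so $|u(z)-z|\le3\sqrt\eta$. In particular $u(z)$ has at least $k/2$ positive entries. Its set of best responses $T(z)=\{j:b_j\cdot u(z)=\tau\}$ contains column 1. By nondegeneracy, $T(z)$ has the same size as the support of $u(z)$.

Separated directions give nearly disjoint sets $T(z)$. To see this, put $n=\lceil\rho k/2\rceil$. Concentration and a union bound show that whp every set $J$ of $n$ columns satisfies
\[
\|B_{S,J}\|\le C\sqrt k+\sqrt{2n\ln(eN/n)}\le\tau\sqrt n .
\]
If $J\subset T(z)\cap T(z')$, this forces $|u(z)+u(z')|\ge2$. The parallelogram law then gives $|u(z)-u(z')|\le6\sqrt\eta$, and so $|z-z'|\le12\sqrt\eta$.

The admissible $z$ include the directions of all points of $[1,2]^k$. By volume comparison they contain a $13\sqrt\eta$-separated set of size $k^{-1/2}(c/\sqrt\eta)^{k-1}$. Choose $\eta$ so that this exceeds $2^{k+1}e^{\sigma k}$. By Markov's inequality, whp $u(z)$ is defined for at least half of this set. Keep those $z$ for which $u(z)$ has the most frequent support $S'$, and let $k'=|S'|\in[k/2,k]$. We obtain at least $e^{\sigma k}$ sets $T$, any two of which share at most $\rho k'$ columns. They do not depend on $G$.

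It remains to find strategies for $Y$. We apply Lemma 2 with $k'$ in place of $k$, dividing the rows evenly into groups that each contain one row of $S'$. To each $T$ attach the box
\[
2\sqrt k\,v_1\in[1,1+1/N],\qquad \sqrt{k'}\,v_j\in[3/4,1]\quad(j\in T\setminus\{1\}).
\]
Set $y_1=2\sqrt k\,v_1$ and $y_j=v_j/t$ for $j\ne1$. Then $tAy=(G+G_0)v$, where $G_0$ has first column $\sqrt{1-\delta^2}\,a/\delta$ and is otherwise zero. Take $c_0=t^2$ and put $d_i=t(t-a_i)$. Whp $\|G_0\|\le N^2$, and $r_i(v)-d_i\to0$ uniformly as $N\to\infty$.

Let $\mathcal C=\{i\notin S':d_i<2\}$ and $\theta_i=(d_i-2)_+$. The $d_i$ are independent, with density at most $2pe^{d}$ at $d$. Also whp $d_i<2$ on $S$, since $\Prob(d_i<2)>p$. The law of large numbers therefore gives (A2) with an absolute $R$, and the boxes have the required volume. Vectors in different boxes have $|v\cdot v'|\le\rho$. So (A1) holds once $\sigma>C_*R$, as we may assume.

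Each successful candidate gives a vector $y$ with support $T$, such that $(Ay)_i=t$ on $S'$ and $(Ay)_i<t$ elsewhere. After normalization, $(u(z),y)$ is a NE with $\nu_y>0$. Since $|y|_1\le2\sqrt k/t$, its other payoff is $\nu_x=\sqrt N\,t/|y|_1\ge t^2/(2\sqrt p)$. This proves (\ref{onesided}). $\square$

\medskip
We turn to $0<\kappa<1$, where constants may depend on $\kappa,\xi_0,\zeta_0$. Define
\begin{equation}
Q(a,b)=\frac{a^2+b^2-2\kappa ab}{1-\kappa^2},\qquad D(a,b)=a^2+b^2-Q(a,b).
\end{equation}
Here $Q$ is the quadratic form of $\Sigma^{-1}$, and $s_\kappa(\xi,\zeta)=D(1/\xi,1/\zeta)$. Since $Q(a,b)\ge\max(a^2,b^2)$, we have $D(a,b)\le\min(a^2,b^2)$.

\medskip\noindent{\it Proof of Theorem 2(a).}
Consider a NE with supports $S,T$ of size $j\le k$. Put $u=x/|x|$, $v=y/|y|$, $t_x=\max_i(Av)_i$ and $t_y=\max_i(B^Tu)_i$. Then
\begin{equation}\label{pay}
\nu_x=\sqrt N\,t_x/|v|_1,\qquad\nu_y=\sqrt N\,t_y/|u|_1 .
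\end{equation}
By Lemma 1, $t_x,t_y\ge t_-$. As $|u|_1,|v|_1\le\sqrt j$, we get $\xi,\zeta\ge1-o(1)$.

Let $\Psi(S,T)$ be the supremum of the linear statistics $\langle\Theta^A,A\rangle+\langle\Theta^B,B\rangle$ of variance one, where $\Theta^A,\Theta^B$ are supported on $S\times T$ and have rank at most one. Then $\Psi\le C(\|A_{S,T}\|+\|B_{S,T}\|)$, so concentration gives
\begin{equation}\label{psi}
\Prob(\Psi\ge z)\le\exp\{-z^2/2+Cz\sqrt k\}\qquad(z\ge0).
\end{equation}
Without the normalization, $\Psi^2$ is at least twice any such statistic minus its variance. Take $\Theta^A=(t_x\one+\gamma u)v^T$ and $\Theta^B=u(t_y\one+\gamma'v)^T$, and write $h_x=t_x|u|_1$, $h_y=t_y|v|_1$. The equilibrium equations give
\[
\Psi^2\ge j(t_x^2+t_y^2)-\min_{\gamma,\gamma'}\bigl[\gamma^2+\gamma'^2+2\kappa(h_x+\gamma)(h_y+\gamma')\bigr]=j(t_x^2+t_y^2)-D(h_x,h_y).
\]
Let $f\ge f'\ge1$ be the numbers $t_x^2/t_-^2$ and $t_y^2/t_-^2$ in decreasing order, and let $d=Nt_-^2D(1/\nu_x,1/\nu_y)$. By (\ref{pay}), $D(h_x,h_y)=t_-^2ff'd$. This is at most $\min(h_x^2,h_y^2)\le jt_-^2f'$, so $fd\le j$. If $d>0$, then
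\[
\Psi^2/t_-^2\ge2j+fd(f+f'-2)-ff'd=2j+df(f-2)\ge2j-d .
\]
If $d\le0$, then $\Psi^2/t_-^2\ge2j$.

Now $s_\kappa(\xi,\zeta)\le\sigma$ implies $d\le pN\sigma$, and hence $\Psi^2\ge t_-^2(2j-pN\sigma)_+$. We have $\ln\binom Nj\le jL+pN$. By (\ref{psi}), the expected number of pairs $(S,T)$ with this property is at most
\[
\sum_{j\le k}\exp\{j(2L-t_-^2)+pNL\sigma+O(tk)\}=\exp\{NpL(\sigma+o(1))\}.
\]
Markov's inequality completes the proof. $\square$

\medskip
For the lower bound we combine a second moment with concentration, following Frieze \cite{Frieze}. Closeness to a template in operator norm plays the role of the flatness conditions used for dense subgraphs in \cite{BBSV,GZ}.

\medskip\noindent{\it Proof of Theorem 2(b).}
Fix a small $\delta>0$, on which constants may depend except in terms written $O(\delta)$. Write $A=A'+\delta G$ and $B=B'+\delta G'$. Here $G$, $G'$ and $(A',B')$ are independent, $G$ and $G'$ are standard, and the entries of $(A',B')$ have covariance $\Sigma'=\Sigma-\delta^2{\rm Id}$.

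Divide the rows evenly into $k$ groups, and mark $m=\lfloor N/k\rfloor$ rows in each. Do the same for the columns. A \emph{selection} $\alpha=(S_\alpha,T_\alpha)$ picks one marked element of every group. Its $k\times k$ submatrices $A'_\alpha,B'_\alpha$ are indexed by the groups.

Put $\tau=(1+4\delta)t$, $a^2=\lfloor k/\zeta_0^2\rfloor$ and $b^2=\lfloor k/\xi_0^2\rfloor$, so that $D(a,b)/k\to s_0\le1$. Call the first $a^2$ row groups and the first $b^2$ column groups heavy, and the others light. Define a template $\Theta=(\Theta^A,\Theta^B)$ with entries
\[
\begin{array}{c|cc}
&\text{heavy column}&\text{light column}\\\hline
\text{heavy row}&\tau(1/b,\,1/a)&\tau(\kappa/a,\,1/a)\\
\text{light row}&\tau(1/b,\,\kappa/b)&(0,0).
\end{array}
\]
If $u^0,v^0$ are the unit vectors that are constant on the heavy indices and zero elsewhere, then $\Theta^Av^0=\tau\one$ and $(\Theta^B)^Tu^0=\tau\one$.

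For sets $I,J$ of row and column groups, let $E(I,J)=\frac12\sum_{i\in I,j\in J}\Theta_{ij}^T\Sigma'^{-1}\Theta_{ij}$, and let $E$ be its value on all groups. If $I$ and $J$ contain fractions $f$ and $f'$ of the heavy groups, direct summation gives
\[
E(I,J)\le(1+O(\delta))L\,\bigl[\,|I|f'+|J|f-D(a,b)ff'\,\bigr].
\]
The bracket falls short of $|I|+|J|$ by $|I|(1-f')+|J|(1-f)+D(a,b)ff'$. If $f,f'\le1/2$, this shortfall is at least $(|I|+|J|)/2$. If $f'>1/2$, it is at least $f'[b^2(1-f)+D(a,b)f]\ge D(a,b)/2$, and likewise if $f>1/2$. So for small $\delta$,
\begin{equation}\label{bal}
E(I,J)\le(1-s_0/5)L(|I|+|J|),\qquad \mathcal S:=2k\ln m-E\ge kL(s_0-O(\delta)-o(1)).
\end{equation}

Let $K$ be the box with $bv_j\in[1-2/t,1-1/t]$ for heavy $j$ and $t\sqrt k\,v_j\in[1,2]$ for light $j$. Its volume is at least $(t\sqrt k)^{-k}$. On $K$ we have $1/2\le|v|\le1$, $|v-v^0|\le3/t$, $\|v\|_\infty\le1/b$ and $|v|_1=b(1+O(1/t))$. Define a box for $u$ in the same way. Call a selection \emph{$\lambda$-good} if

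\smallskip
(i) $\|A'_\alpha-\Theta^A\|\le\lambda$ and $\|B'_\alpha-\Theta^B\|\le\lambda$;

(ii) $\sum_{i\notin S_\alpha}((A'v)_i-t)_+^2\le\lambda^2$ for every $v\in K$ placed on $T_\alpha$, and likewise for $B'^Tu$.
\smallskip

Take first $\lambda_0=C\sqrt k$. Condition (i) describes a translate by $\Theta$ of a symmetric set of probability at least $1/2$, so it has probability at least $e^{-E}/2$. Condition (ii) involves other entries, and by convexity it need only be tested at the $2^k$ vertices of each box. At a vertex, the square root of the sum is a 1-Lipschitz function with mean at most $\sqrt k$. So (ii) has probability at least $1/2$, and the expected number of $\lambda_0$-good selections is at least $e^{\mathcal S}/4$.

Now take two selections that agree exactly in the row groups $I$ and column groups $J$. Their templates agree where they overlap, and so define an array $\widehat\Theta$ on the union of the two submatrices. The statistic $\sum\widehat\Theta_{ij}^T\Sigma'^{-1}(A'_{ij},B'_{ij})^T$ has variance $2\widehat E$, where $\widehat E=2E-E(I,J)$. The array $\widehat\Theta$ is the sum of the two templates minus their common part. Each of these three terms has bounded rank and Frobenius norm $O(t\sqrt k)$. Hence, if both selections satisfy (i), the statistic is at least $2\widehat E-Ct\sqrt k\lambda$. This has probability at most $\exp\{-\widehat E+Ct\sqrt k\lambda\}$.

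There are $4^k$ choices of $(I,J)$, and at most $m^{4k-|I|-|J|}$ pairs of selections for each. By (\ref{bal}), for $\lambda\ge\sqrt k$ and $n\ge0$,
\begin{equation}\label{pairs}
\E\,\#\{\text{$\lambda$-good pairs with }|I|+|J|\ge n\}\le\exp\{2\mathcal S-s_0Ln/5+Ct\sqrt k\lambda\}.
\end{equation}
With $n=0$, the Paley--Zygmund inequality gives at least $e^{\mathcal S}/8$ selections that are $\lambda_0$-good, with probability at least $e^{-Ctk}$. By Gaussian isoperimetry, whp $(A',B')$ lies within Frobenius distance $C\sqrt{tk}$ of this event. A perturbation increases the required $\lambda$ by at most its Frobenius norm. So whp at least $e^{\mathcal S}/8$ selections are $\lambda$-good for $\lambda=C\sqrt{tk}$.

Apply (\ref{pairs}) with this $\lambda$ and $n=\rho\min(a^2,b^2)$. Since $t\sqrt k\lambda=o(kL)$, whp only a fraction $e^{-ckL}$ of the good pairs have $|I|+|J|\ge n$. For all other pairs, $|v\cdot v'|\le\rho$ and $|u\cdot u'|\le\rho$ on the boxes.

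Condition on $(A',B')$, and take $G_0=A'/\delta$, $c_0=\tau/\delta$ and $\theta_i=2t$ in Lemma 2. Then $\sum_ie^{-\theta_i^2/4}\le k$, and whp $\|G_0\|\le N^2$. For a good selection and $v\in K$, condition (i) gives $|A'_\alpha v-\tau\one|\le C\lambda$. Let $\mathcal C$ be the set of rows outside $S_\alpha$ with $(A'v)_i>(1+\delta)t$. By (ii), $|\mathcal C|=O(k/t)$ and $\sum_{\mathcal C}r_i(v)^2\le25\lambda^2/\delta^2$. All other rows outside $S_\alpha$ have $r_i(v)\ge3t$.

There are $e^{O(tk)}$ possible sets $\mathcal C$. Restrict each box to the part where $\mathcal C$ takes its most frequent value. Then keep the selections for which this value is the most frequent one. The result is a family of candidates satisfying (A2) with $R=O(t)$. The fraction of pairs violating (A1) is at most $e^{-ckL+O(tk)}$, which is below $e^{-C_*Rk}$ for small $p$. Thus whp at least a fraction $e^{-O(tk)}$ of the good selections succeed. Apply the same argument to these selections with $B'^T$ and the independent noise $G'^T$.

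We are left with at least $e^{\mathcal S-O(tk)}$ selections that succeed for both players. The vectors $u^*,v^*$ are positive on their supports, so after normalization they form a NE. Its payoffs are $\sqrt N\tau/|v^*|_1=\xi_0\nu_p(1+O(\delta)+o(1))$ and $\sqrt N\tau/|u^*|_1=\zeta_0\nu_p(1+O(\delta)+o(1))$. By (\ref{bal}), it suffices to take $\delta$ and then $p$ small. $\square$

\medskip\noindent{\it Proof of the Corollary.}
We maximize $s_\kappa$ on the region $\xi,\zeta\ge1$, $\xi+\zeta\ge2w$. It is positive at $(w,w)$ and its positive part vanishes at infinity, so the maximum is attained. It is homogeneous of degree $-2$, and strictly decreasing along the edges $\xi=1$ and $\zeta=1$. Every maximizer therefore lies on $\xi+\zeta=2w$. On that segment $\Delta\le1-1/w$ and
\begin{equation}\label{landau}
s_\kappa=\frac{\kappa}{(1-\kappa^2)w^2}\bigl[2(1+\kappa)z-4\kappa z^2\bigr],\qquad z=\frac1{1-\Delta^2}\ge1 .
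\end{equation}
The parabola peaks at $z=(1+\kappa)/(4\kappa)$, which exceeds one exactly when $\kappa<1/3$. So the maximum $s_*$ is attained only at $\Delta=\Delta_*$.

By compactness there is $0<\gamma<s_*/3$ such that $s_\kappa\le s_*-3\gamma$ whenever $\xi,\zeta\ge1-\gamma$, $\xi+\zeta\ge2w$ and $|\Delta-\Delta_*|\ge\varepsilon$. Theorem 2(a) bounds the number of such NE by $\exp\{NpL(s_*-2\gamma)\}$. Theorem 2(b), applied at an interior point near a maximizer, gives at least $\exp\{NpL(s_*-\gamma)\}$ NE in the region. $\square$

\medskip
It remains to prove Lemma 2. We impose the constraints one at a time and control the loss at each step. This is the method used for the perceptron by Talagrand \cite{Tal} and by Nakajima and Sun \cite{NS}. The difficulty here is that there are as many exact equations as unknowns, so the constraints must be allowed to become exponentially narrow.

\medskip\noindent{\it Proof of Lemma 2.}
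All constants in this proof are absolute, and $q=32$. We use three parameters. The threshold $z_0=e^{-C_1Rk}$ and then the width $\beta=e^{-O(Rk)}$ are fixed in Step 5. Finally $M=\lceil(e^{2k}\Lambda/z_0)^q\rceil=e^{O(Rk)}$, with $\Lambda$ given by (\ref{mom}). The constants $C$ below do not depend on these choices.

\smallskip
{\it Step 1: a common sequence of tests.} Call each group with $\mathcal C$ removed a block, and call each row of $\mathcal C$ a block. A point $\omega=(\alpha,v)$ with $v\in K_\alpha$ has exactly one row $i\in S_\alpha\cup\mathcal C$ in each block. Its goal there is $\gamma=r_i(v)$ if $i\in S_\alpha$, and $\gamma=r_i(v)-2$ if $i\in\mathcal C$. Its length there is $n=1+\lfloor\gamma^2\rfloor$.

By (A2) the lengths sum to at most $12Rk$, so there are at most $2^{12Rk}$ sequences of lengths. We may assume that all $\omega$ have the same sequence, at the cost of this factor in each volume and in the size of the family. Choose $C_*$ with $e^{C_*Rk}\ge2^{24Rk}M^3$. Then $M$ independent uniform candidates whp satisfy $|v\cdot v'|\le\rho$ pairwise. It suffices to prove that among any $M$ such candidates whp one succeeds. Indeed, if fewer than a fraction $M^{-2}$ of the family succeed, the sample contains a success with probability at most $1/M$.

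Treat the blocks in turn. Write the part of $G$ in a block of length $n$ as $(g_1+\dots+g_n)/\sqrt n$, with independent standard Gaussian arrays $g_l$, and reveal these successively. Let $e=e(\omega)$ be the array with $v$ in the row of $\omega$ and zeros elsewhere. The $l$th \emph{test} requires
\[
\bigl|(g_1+\dots+g_l)\cdot e-l\gamma/\sqrt n\bigr|\le1 .
\]
In the last test of a group, the bound 1 is replaced by $\beta$. Since $|\gamma|\le\sqrt n$, a point that passed the earlier tests must have $g_l\cdot e$ in a subinterval of $[-3,3]$ determined by the past. After the tests of a group, each row $i$ of the block is \emph{checked}: we discard the points with $i\notin S_\alpha$ and $(Gv)_i>\theta_i$.

Put $\Gamma=(G+G_0)_{S_\alpha,T_\alpha}$. A point that survives everything satisfies
\begin{equation}\label{surv}
\|\Gamma v-c_0\one\|_\infty\le\beta,\qquad(Gv)_i\le r_i(v)-1\quad(i\notin S_\alpha).
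\end{equation}

\smallskip
{\it Step 2: weights.} Start from the uniform probability measure on each $K_\alpha$. At a test, multiply the density by $1\{\text{pass}\}/\Prob(\text{pass}\mid\text{past})$. At a check, only discard. Let $Z_\alpha$ be the current mass on $K_\alpha$, let $\pi$ be the average of the $M$ measures, and let $Z$ be the mass of $\pi$. Let $\bar Z_\alpha\ge Z_\alpha$ be the mass when the checks are omitted. It is a martingale.

The final density, with or without checks, is at most $e^{CRk}\beta^{-k}1\{\|\Gamma v-c_0\one\|_\infty\le\beta\}$. For fixed $v$ this indicator has mean at most $(2\beta)^k$. Consequently, for $F=F(\Gamma,v)\ge0$,
\begin{equation}\label{plant}
\E\,[\text{final integral of $F$ over $K_\alpha$}]\le e^{CRk}\sup\E[F\mid\Gamma v],
\end{equation}
where the supremum is over $v$ and the value of $\Gamma v$.

Let $J$ be the $(k-q)$-dimensional volume spanned by the first $k-q$ rows of $\Gamma$. The corresponding constraints cut out a volume at most $2^q(2\beta)^{k-q}/J$ from the unit ball. So the final value of $\bar Z_\alpha$ is at most $e^{CRk}\beta^{-q}k^{k/2}/J$. Projecting the rows onto $v^\perp$ can only decrease $J$, and makes them independent of $\Gamma v$. Given the preceding projected rows, the distance of each from their span stochastically dominates a $\chi_d$ variable, for $d=k-1,\dots,q$ in turn. Since $\E\chi_d^{-(q-1)}\le Cd^{-(q-1)/2}$ for $d\ge q$, we get $\E[J^{-(q-1)}\mid\Gamma v]\le C^kk^{-k(q-1)/2}$. Now apply (\ref{plant}) with $F=J^{-(q-1)}$. By the martingale property, at every time
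\begin{equation}\label{mom}
\E\bar Z_\alpha^{\,q}\le\Lambda^q,\qquad\Lambda=e^{CRk}\beta^{-q}.
\end{equation}
By Doob's inequality and the choice of $M$, whp $Z_\alpha\le Mz_0e^{-k}$ for all $\alpha$ at all times. Call a state \emph{regular} if these bounds hold and $Z\ge z_0$. In a regular state each candidate has mass at most $e^{-k}$ under $\mu=\pi/Z$.

\smallskip
{\it Step 3: the loss at a test.} Let $g$ be the new Gaussian array. Let $\mathcal V$ be spanned by the eigenvectors of $\int ee^Td\mu$ with eigenvalue above $k^{-1/2}$, so that $\dim\mathcal V\le\sqrt k$. Write $e=e^\parallel+e^\perp$ with $e^\parallel\in\mathcal V$ and $e^\perp\in\mathcal V^\perp$. Put $U=\int(g\cdot e^\parallel)^2d\mu$, or $U=0$ if $Z=0$. Jensen's inequality gives $\E[e^{U/4}\mid\text{past}]\le\sqrt2$. We claim that
\begin{equation}\label{step}
\Prob\bigl(\text{the state is regular and }Z_{\rm new}<e^{-C(1+U)}Z\bigr)\le Ck^{-3}.
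\end{equation}
By the exponential moment of $U$, we may assume $U\le12\ln k$.

Partition the unit ball of $\mathcal V$ into at most $(C/\sqrt\rho)^{\sqrt k}$ cells of diameter at most $\sqrt\rho$. Suppose that $e^\parallel$ lies in a given cell with $\mu$-probability at least $e^{-k}/\rho$. Two independent samples conditioned on that cell belong to the same candidate with probability at most $\rho$. So the conditional mean of $e$ has squared norm at most $2\rho$, and $|e^\parallel|\le3\sqrt\rho$ throughout the cell. The other cells have total mass below $1/4$. Hence
\[
\Omega=\{\omega:|e^\parallel|\le3\sqrt\rho,\ (g\cdot e^\parallel)^2\le4U\}
\]
has $\mu(\Omega)\ge1/2$. On $\Omega$ we have $|e^\perp|^2\ge1/8$. The unit vectors $\hat e=e^\perp/|e^\perp|$ of different candidates have inner products at most $80\rho$ in absolute value.

Condition also on the projection of $g$ onto $\mathcal V$. A point of $\Omega$ then passes when $g\cdot\hat e$ lies in a certain subinterval of $[-b,b]$, where $b^2=C(1+U)$. The conditional probability $\phi(\omega)$ of this is at least $e^{-C(1+U)}\Prob(\text{pass}\mid\text{past})$. With $\psi=1\{\text{pass}\}/\phi-1$, it follows that
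\[
Z_{\rm new}/Z\ge e^{-C(1+U)}\Bigl(\frac12+\int_\Omega\psi\,d\mu\Bigr).
\]
We bound the $q$th moment of the integral by expanding it over $q$-tuples of points.

Consider first tuples in which some candidate is repeated. The integral of $|\psi|$ over the part of $\Omega$ belonging to $\alpha$ is at most $(Z_\alpha+k^CZ_{\alpha,\rm new})/(Mz_0)$. By H\"older's inequality and (\ref{mom}), these tuples contribute at most $q^2(2k^C\Lambda/z_0)^q/M\le e^{-k}$ to the unconditional moment.

For points of $q$ different candidates, regard $F=\E\prod_l\psi(\omega_l)$ as a function of the correlations $\varrho_{ll'}=\hat e_l\cdot\hat e_{l'}$, with the intervals held fixed. Take $\rho\le1/(160q)$, so that all correlation matrices with $|\varrho_{ll'}|\le80\rho$ are uniformly positive definite. The function $F$ is a signed sum of $2^q$ terms. Each term is the average of a joint Gaussian density divided by the product of its marginals, with respect to a probability measure on $[-b,b]^q$ that does not depend on $\varrho$. So $F$ and its mixed derivatives in distinct correlations are bounded by $C(1+b)^Ce^{C\rho b^2}$, however short the intervals are. Fix $\rho$ small enough that this is at most $k$ when $U\le12\ln k$ and $k$ is large.

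For a graph $\mathcal E$ on $\{1,\dots,q\}$, let $\varrho^{\mathcal E}$ be $\varrho$ with all entries outside $\mathcal E$ set to zero. M\"obius inversion gives
\[
F(\varrho)=\sum_{\mathcal E}F_{\mathcal E},\qquad F_{\mathcal E}=\sum_{\mathcal E'\subset\mathcal E}(-1)^{|\mathcal E\setminus\mathcal E'|}F(\varrho^{\mathcal E'}).
\]
The derivative bound shows that $|F_{\mathcal E}|\le k\prod_{ll'\in\mathcal E}|\varrho_{ll'}|$. If $\mathcal E$ has an isolated vertex, then $F_{\mathcal E}=0$, because $\psi$ is centred. Otherwise $\mathcal E$ contains a forest with at least $q/2$ edges. By the definition of $\mathcal V$, $\int_\Omega|\hat e\cdot f|\,d\mu\le\sqrt8\,k^{-1/4}$ for every unit vector $f$. Integrating out the leaves of the forest one by one bounds the contribution of these tuples by $Ck\cdot k^{-q/8}=Ck^{-3}$. Markov's inequality proves (\ref{step}).

\smallskip
{\it Step 4: the loss at a check.} When row $i$ is checked, let $\pi^i$ be the restriction of $\pi$ to $\{i\notin S_\alpha\}$, normalized to mass one. Given the earlier blocks, $\pi^i$ depends only on the other rows of the current block. It is therefore independent of row $i$ of $G$. Let $f$ be the fraction of $\pi^i$ that survives. Put $\ell_i=\min(-\ln f,2\ln N)$ if $\pi^i$ exists and gives each candidate mass at most $Ne^{-k}$, and put $\ell_i=0$ otherwise.

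In the first case, condition on $\pi^i$ and sample $j\le N^2$ points from it. Except with probability $N^5e^{-k}$ they belong to different candidates, and then the variables $(Gv)_i$ have correlations at most $1/2$. By Slepian's inequality they are all positive with probability at most $1/(j+1)$. Thus $\E(1-f)^j\le2/j$. This gives $\Prob(f\le z)\le16z$ for $z\ge N^{-2}$, and hence $\E\ell_i^2\le C$. Moreover $\E(1-f)\le e^{-\theta_i^2/2}$ and $\ell_i\le(1-f)(1+\ell_i)$. By the Cauchy--Schwarz inequality,
\[
\E[\ell_i\mid\text{earlier blocks}]\le Ce^{-\theta_i^2/4}.
\]
The sum of $\ell_i$ over one block is at most $4(N/k)\ln N$. Azuma's inequality over the blocks and (A2) give $\sum_i\ell_i\le CRk$ whp. Also, whp the truncation at $2\ln N$ is never active.

Now suppose the state is regular. If $\{i\notin S_\alpha\}$ has mass below $Z/N$, the check multiplies $Z$ by at least $1-1/N$. Otherwise we are in the first case, and it multiplies $Z$ by at least $f=e^{-\ell_i}$.

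\smallskip
{\it Step 5: an exact solution.} There are at most $12Rk$ tests. So whp none of the events in (\ref{step}) occurs and, by the exponential moment, $\sum U\le CRk$. By induction over tests and checks, whp every state is regular and
\[
Z\ge(1-1/N)^N\exp\Bigl\{-C\sum(1+U)-\sum_i\ell_i\Bigr\}\ge e^{-C_1Rk}=z_0 .
\]
This fixes $C_1$, independently of $\beta$ and $M$.

Let $\Gamma'$ be the restriction of $\Gamma$ to $v^\perp$, followed by projection onto $(\Gamma v)^\perp$. Given $\Gamma v$, it is a standard Gaussian matrix plus a fixed one. Each column is within distance $z$ of the span of the others with probability at most $z$, so $\Prob(\|\Gamma'^{-1}\|>\lambda\mid\Gamma v)\le k^{3/2}/\lambda$. By (\ref{plant}) we can choose $\lambda=e^{C_2Rk}$ so that the points with $\|\Gamma'^{-1}\|>\lambda$ have expected final mass at most $z_0e^{-k}$. Whp, therefore, some surviving point has $\|\Gamma'^{-1}\|\le\lambda$.

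In orthonormal bases beginning with the directions of $v$ and $\Gamma v$, the matrix $\Gamma$ is block triangular, with diagonal blocks $|\Gamma v|/|v|\ge1$ and $\Gamma'$. Whp $\|G+G_0\|\le2N^2$, and then $\|\Gamma^{-1}\|\le3N^2\lambda$. Fix $\beta=e^{-2k}/\lambda$. The vector $v^*=c_0\Gamma^{-1}\one$ solves the equations exactly, and (\ref{surv}) gives $|v^*-v|\le e^{-k}$. The inequalities in (\ref{surv}) have slack one, so they remain strict at $v^*$. This candidate succeeds. $\square$

\medskip
Equation (\ref{pay}) explains why the symmetry breaks. A player is paid more when the opponent's strategy has a large self-overlap, and the total payoff can be raised by concentrating just one of the two strategies. In the construction for Theorem 1, a single column carries almost all of the self-overlap of $y$, while $x$ stays spread out and supplies the entropy. Positive correlation penalizes such a mismatch through the negative terms of (\ref{s}). By (\ref{landau}), the penalty keeps the maximum on the diagonal only for $\kappa\ge1/3$. Below this value, and for $w$ large enough that $\Delta_*<1-1/w$, the entropy in units of $pL/w^2$ is $(1+\kappa)/(4(1-\kappa))$. The diagonal gives only $2\kappa/(1+\kappa)$.

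In summary, the diagonal of the payoff spectrum can miss almost all equilibria of high total payoff. We have proved this among all equilibria for independent payoffs, and located the transition at $\kappa=1/3$ among sparse equilibria for positively correlated payoffs. We have not determined the transition for $\kappa>0$ without the restriction on supports. Equilibria with many additional strategies of very small weight then enter the count, and the critical correlation may be different.

\end{document}
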